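# NONPARAMETRIC REGRESSION WITHOUT SPURIOUS FEATURES

Claude

*Autonomous unpublished manuscript*

*Abstract.* Call a regression estimator faithful for a set $\mathscr M$ of orders if, with high probability and for every regression function, its $m$th differences change sign no more often than the true ones, for all $m\in\mathscr M$. We determine for which finite sets this is compatible with the usual rates of convergence. It is compatible if $\mathscr M$ consists of one order or if $\mathscr M=\{1,2\}$ (extreme points and inflection points), and in no other case. In these cases every estimator can be made faithful at almost no cost. For the orders $1,2,3$ the best rate drops from $n^{-3/7}$ to $n^{-1/5}$, up to a logarithmic factor. For all orders together it is logarithmic. We also show that the number of sign changes of any one order can be bounded from below with nearly parametric resolution.

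*Key words and phrases.* Qualitative smoothness, number of modes, inflection points, one-sided inference, minimax rates.

## 1. Introduction

Suppose that we observe

$$Y_i=\mu(i/n)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $n\ge2$, the $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables and $\sigma$ is known. A function on $[0,1]$ is identified with the vector of its values at the design points. We write $|u|$ for the Euclidean norm and $\|u\|_n=|u|/\sqrt n$.

Mammen (1991) argued that a curve estimate should above all look like $\mu$, in its extreme points, its inflection points and its other characteristic points. Let $S(v)$ be the number of sign changes of $v$, zeros being ignored, let $\Delta u_i=u_{i+1}-u_i$, and put

$$T_m(u)=1+S(\Delta^m u). \tag{1.2}$$

This is the difference version of his shape parameter. Thus $T_1$ counts monotone pieces and $T_2$ counts convex or concave pieces.

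For $m\geq 2$, his class $\mathscr H_{m,k,D}$ consists of the $\mu$ such that $\mu^{(m-2)}$ is convex or concave on each of $k$ intervals partitioning $[0,1]$ and differs from a linear function by a $D$-Lipschitz function. The class $\mathscr H_{1,k,D}$ consists of the functions with $k$ monotone pieces and oscillation at most $D$. Allowing for the junctions, $T_m\le 2k$ on $\mathscr H_{m,k,D}$. By his Theorem 2, the least squares estimator over $\mathscr H_{m,k,D}$ has error $O_P(n^{-m/(2m+1)})$, uniformly over the class. So resemblance costs nothing if one order $m$ is singled out and $k$ is known. The estimation of $k$, Step 2 of his procedure, was left open.

A curve has features of all orders at once, and their numbers are unknown. We ask how much resemblance an accurate estimator can have. Features can be too small to be seen, so only a one-sided guarantee is possible [compare Donoho (1988)]. For a nonempty set $\mathscr M$ of positive integers, we call an estimator $\mu_n^*$ *$\mathscr M$-faithful at level $\alpha$* if

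$$P_\mu\big(T_m(\mu^*_n)\le T_m(\mu)\text{ for all }m\in\mathscr M\big)\ge1-\alpha\qquad\text{for every }\mu . \tag{1.3}$$

Constants are faithful, so the question is one of accuracy. There are three regimes.

1. If $\mathscr M=\{m\}$ or $\mathscr M=\{1,2\}$, every estimator can be converted into a faithful one. The error is at most doubled, up to a term of order $(\max_{m\in\mathscr M}T_m(\mu)\log n/n)^{1/2}$.
2. For every other finite $\mathscr M$, all faithful estimators lose a power of $n$. For example, a $\{1,4\}$-faithful estimator has error of order at least $n^{-2/7}$ at some bounded cubic polynomial.
3. If $\mathscr M$ contains all orders, the best rate at level $1/n$ lies between two powers of $1/\log n$.

The closest earlier work is that of Davies and Kovac (2001) and Davies, Kovac and Meise (2009). They carry out Mammen's Step 2 by minimizing the number of extreme points or inflection points over a multiscale confidence region. They give conditions under which a given feature is detected, and rates for a fixed regression function. We use their principle with a different region. Multiscale tests for qualitative features are studied by Dümbgen and Spokoiny (2001), Baraud, Huet and Laurent (2005) and Schmidt-Hieber, Munk and Dümbgen (2013). Risk bounds for unimodal or S-shaped least squares are given by Bellec (2018), Chatterjee and Lafferty (2019) and Feng, Chen, Han, Carroll and Samworth (2022). To our knowledge, it has not been determined whether one accurate curve can respect the counts of several orders uniformly in $\mu$.

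The quantitative analogue of our question has a positive answer. Donoho (1995) showed that a nearly minimax estimator can be, with high probability, at least as smooth as $\mu$ in a whole scale of norms simultaneously. Our results show that qualitative smoothness behaves differently. Orders above two are also known to be exceptional in shape preserving polynomial approximation [see Kopotun, Leviatan and Shevchuk (2019)]. Those results concern one order and a prescribed approximating space. Here every single order is harmless, and the obstruction applies to all estimators.

Section 2 constructs the estimator and gives finite sample bounds. The rates are stated in Section 3. Sections 4–8 contain the proofs.

## 2. Construction of the estimator. Finite sample bounds

An *atom* is a nonzero vector which is monotone on an interval of indices and vanishes outside it. Put

$$\|e\|_*=\sup_{a\text{ atom}}\frac{\langle e,a\rangle}{|a|},\qquad \lambda=5\sigma\sqrt{\log n},\qquad \mathscr A_n=\{g\in\mathbb R^n:\|Y-g\|_*\le2\lambda\}.$$

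The estimator is defined in three steps.

STEP 1. Choose any pilot estimator $\tilde\mu_n$. It may use the same data.

STEP 2. For each $m$ put $\hat k_m=\min\{T_m(g):g\in\mathscr A_n\}$.

STEP 3. Let $\hat\mu_n$ be a point nearest to $\tilde\mu_n$ in the closed set
$$\mathscr K=\{u\in\mathbb R^n:T_m(u)\le\hat k_m\text{ for all }m\in\mathscr M\}.$$

Projecting a pilot onto a constraint set is a standard device [see Mammen, Marron, Turlach and Wand (2001)]. By the triangle inequality,

$$\|\hat\mu_n-\mu\|_n\le2\|\tilde\mu_n-\mu\|_n+\min_{u\in\mathscr K}\|u-\mu\|_n. \tag{2.1}$$

To describe the resolution of Step 2, define

$$T_m(\mu,t)=\min\{T_m(g):\|g-\mu\|_n\le t\},$$

$$R_m(\mu)=\min_{\nu\in\mathbb R^n}\Big(\|\mu-\nu\|_n+\sigma\sqrt{T_m(\nu)/n}\Big)\le\sigma\sqrt{T_m(\mu)/n}.$$

**THEOREM 1.** *The event $\Omega_n=\{\|\varepsilon\|_*\le\lambda\}$ has probability at least $1-1/n$. On $\Omega_n$, for every $\mu$ and every $m$,*

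$$T_m\big(\mu,\;C_m\sqrt{\log n}\,R_m(\mu)\big)\le\hat k_m\le T_m(\mu), \tag{2.2}$$

*where $C_m$ depends only on $m$. In particular $\hat\mu_n$ is $\mathscr M$-faithful at level $1/n$.*

Thus the features missed by Step 2 can all be removed from $\mu$ by a change of size $O((T_m(\mu)\log n/n)^{1/2})$. For bounded $T_m(\mu)$ this is far below the worst case error in estimating $\mu$ itself. No smoothness or separation of the features is assumed.

The remaining question is whether the missed features of different orders can be removed *together*. This is measured by

$$\omega_{\mathscr M}(\mu,t)=\min\{\|u-\mu\|_n:T_m(u)\le T_m(\mu,t)\text{ for all }m\in\mathscr M\}.$$

This quantity bounds the cost of faithfulness from both sides at each $\mu$, in the spirit of the local modulus of Cai, Low and Xia (2013).

**COROLLARY.** *Let $\mathscr M$ be finite and let $\mu$ be arbitrary.*

(i) *On $\Omega_n$, with $t_n=\max_{m\in\mathscr M}C_m\sqrt{\log n}\,R_m(\mu)$,*
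$$\|\hat\mu_n-\mu\|_n\le2\|\tilde\mu_n-\mu\|_n+\omega_{\mathscr M}(\mu,t_n).$$

(ii) *If $\mu_n^*$ is $\mathscr M$-faithful at level $\alpha$, then for every $\gamma>0$,*
$$P_\mu\big(\|\mu_n^*-\mu\|_n\ge\omega_{\mathscr M}(\mu,\gamma\sigma/\sqrt n)\big)\ge1-|\mathscr M|(\alpha+\gamma/2).$$

PROOF. Part (i) follows from (2.1) and (2.2). For (ii), put $t=\gamma\sigma/\sqrt n$ and choose $g_m$ with $\|g_m-\mu\|_n\le t$ and $T_m(g_m)=T_m(\mu,t)$. The total variation distance between $P_{g_m}$ and $P_\mu$ is at most $\gamma/2$. Faithfulness at $g_m$ therefore gives $P_\mu(T_m(\mu_n^*)>T_m(\mu,t))\le\alpha+\gamma/2$. Now sum over $m$. □

Clearly $\omega_{\{m\}}(\mu,t)\le t$. The next theorem treats extreme points and inflection points together.

**THEOREM 2.** *Let $f\in\mathbb R^n$ and let $u$ be a point nearest to $f$ in $\{T_1\le k\}$. Then $T_2(u)\le T_2(f)$. Consequently $\omega_{\{1,2\}}(\mu,t)\le3t$. If $\mathscr M$ has one element or $\mathscr M=\{1,2\}$, then on $\Omega_n$, for every $\mu$ and every pilot,*

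$$\|\hat\mu_n-\mu\|_n\le2\|\tilde\mu_n-\mu\|_n+3\sqrt{\log n}\,\max_{m\in\mathscr M}C_mR_m(\mu). \tag{2.3}$$

REMARK A. On a Hölder ball of any smoothness $\beta$, piecewise polynomial approximation gives $R_m(\mu)=O(n^{-\beta/(2\beta+1)})$. By (2.3), the adaptivity of a pilot is kept up to a factor $\sqrt{\log n}$, even if $T_m(\mu)$ is unbounded.

REMARK B. For finite $\mathscr M$, Lemma 1(iii) turns $\hat\mu_n$ into a spline whose $m$th derivative has fewer than $\hat k_m$ sign changes, for each $m\in\mathscr M$. For a fixed choice of sign patterns, Steps 2 and 3 are convex programs. We do not study efficient search over the patterns.

## 3. Asymptotic results

An estimator *has rate* $\rho_n$ on a class if $\|\mu_n^*-\mu\|_n=O_P(\rho_n)$ uniformly over the class. It is *not faster than* $\rho_n$ on the class if, for some $c>0$,

$$\liminf_{n\to\infty}\ \sup_\mu P_\mu(\|\mu_n^*-\mu\|_n\ge c\rho_n)>0.$$

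Faithfulness is required for all large $n$. Our main result is the following classification.

**THEOREM 3.** *Let $\mathscr M$ be finite with largest element $M$. Let $k\ge2$, $D>0$ and $0<\alpha<1/2$. An estimator which is $\mathscr M$-faithful at level $\alpha$ and has rate $n^{-M/(2M+1)}$ on $\mathscr H_{M,k,D}$ exists if and only if*

$$\mathscr M=\{M\}\qquad\text{or}\qquad\mathscr M=\{1,2\}.$$

*More precisely, if $m\in\mathscr M$ and $m<M$, an estimator which is $\mathscr M$-faithful at level $\alpha$ is not faster than $n^{-q/(2M-1)}$ on $\mathscr H_{M,k,D}$, where*

$$q=2\ \text{ if }M-m=1,\qquad q=M-m-1\ \text{ if }M-m\ge2. \tag{3.1}$$

For each $n$, the lower bound uses (1.3) at only two functions, and both lie in $\mathscr H_{M,k,D}$ if $k\ge k_0(M)$. So the loss does not come from demanding faithfulness outside the class. For $M-m\ge3$ it occurs at a bounded polynomial of degree $M-1$.

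We next determine the size of the loss. Let $\mathscr L$ be the class of functions with Lipschitz constant 1. Let $\mathscr L_{M,\kappa}$ consist of the $\mu\in\mathscr L$ for which $\mu^{(M-2)}$ is absolutely continuous and $\mu^{(M-1)}\ge\kappa$ almost everywhere. In Theorems 4 and 5 the pilot is any estimator with rate $n^{-1/3}$ on $\mathscr L$, such as a regressogram.

**THEOREM 4.** *Let $M\ge3$ and $\{M-2,M\}\subset\mathscr M\subset\{1,\dots,M\}$. Put $\rho_n=(\log n/n)^{1/(2M-1)}$.*

(i) *Let $D>0$ and let $\kappa>0$ be small enough. An estimator which is $\mathscr M$-faithful at a level $\alpha<1/2$ is not faster than $n^{-1/(2M-1)}$ on $\mathscr L_{M,\kappa}\cap\mathscr H_{M,1,D}$.*

(ii) *For every $\kappa>0$, $\hat\mu_n$ has rate $\rho_n$ on $\mathscr L_{M,\kappa}$.*

(iii) *If $\mathscr M\subset\{M-2,M-1,M\}$, then $\hat\mu_n$ has rate $\rho_n$ on all of $\mathscr L$.*

(iv) *For every $k$ there is a $\gamma=\gamma(M,k)>0$ such that $\hat\mu_n$ has rate $n^{-\gamma}$ on $\mathscr L\cap\mathscr H_{M,k,D}$.*

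By (i), no estimator that is faithful for all orders at a level below $1/2$ has a polynomial rate on $\mathscr L$. At small levels, including the level $1/n$ of our estimator, more can be said.

**THEOREM 5.** *Let $\mathscr M=\{1,2,3,\dots\}$. Then $\hat\mu_n$ has rate $(\log n)^{-1/4}$ on $\mathscr L$. An estimator which is $\mathscr M$-faithful at a level $\alpha_n=o(1/\log n)$ is not faster than $(\log n)^{-7/2}$ on $\mathscr L$.*

TABLE 1. *Rates with and without faithfulness. A logarithmic factor is omitted in the third and fourth rows.*

| Orders | Class | Unrestricted | Faithful |
|---|---|---|---|
| $\{M\}$ | $\mathscr H_{M,k,D}$ | $n^{-M/(2M+1)}$ | $n^{-M/(2M+1)}$ |
| $\{1,2\}$ | $\mathscr H_{2,k,D}$ | $n^{-2/5}$ | $n^{-2/5}$ |
| $\{1,2,3\}$ | $\mathscr L\cap\mathscr H_{3,k,D}$ | $n^{-3/7}$ | $n^{-1/5}$ |
| $\{1,\dots,M\}$, $M\ge3$ | $\mathscr L_{M,\kappa}\cap\mathscr H_{M,k,D}$, $\kappa$ small | $n^{-M/(2M+1)}$ | $n^{-1/(2M-1)}$ |
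| all | $\mathscr L$ | $n^{-1/3}$ | logarithmic |

Two exponents remain undetermined: the best $\gamma$ in Theorem 4(iv) when (iii) does not apply, and the power of $\log n$ in Theorem 5.

In the proofs, $c$ and $C$ denote positive constants which do not depend on $n$ and may change from line to line.

## 4. Proof of Theorem 1

In this section the constants depend only on $m$. The first lemma collects standard facts on sign changes, which are also needed later.

**LEMMA 1.** (i) *$T_m(u)\le T_{m+1}(u)+1$. If $f^{(m)}$ is a function or a signed measure, then $T_m(f)\le1+S(f^{(m)})$.*

(ii) *A divided difference of order $j$ of a vector $u$ is a convex combination of the numbers $\Delta^ju_i/j!$. If $\bar u$ is the vector of means of $u$ over adjacent blocks of equal length, then $T_m(\bar u)\le T_m(u)$.*

(iii) *Let $B_L$ be the cardinal B-spline of order $L\geq 2$, with support $[0,L]$. For $z\in\mathbb R^N$, $N\ge2L$, put*
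$$Qz(x)=\sum_{i=1}^Nz_iB_L\big((N-L+1)x+L-i\big),\qquad0\le x\le1.$$
*Then $Qz\in C^{L-2}$, and $S((Qz)^{(m)})\le S(\Delta^mz)$ for $m\le L-2$. The value $Qz(x)$ is a convex combination of the $z_i$ with $|i-Nx|\le L$. If $N=n$ and $\mu\in\mathscr L$, then*

$$\|Qz-\mu\|_{L_2}\le\sqrt2\,\|z-\mu\|_n+L/n. \tag{4.1}$$

PROOF OF LEMMA 1. The first claim in (i) is Rolle's theorem for sequences. The kernel $B_L(x-i)$ is totally positive, and hence diminishes sign changes in either variable [Karlin (1968)]. This gives the second claim, because $\Delta^mf_i$ is a positive multiple of the integral of $f^{(m)}$ against $B_m(nx-i)$. It also gives the sign change bound in (iii), because the B-spline coefficients of $(Qz)^{(m)}$ are a positive multiple of $\Delta^mz$. The remaining claims in (iii) follow from the partition of unity and Jensen's inequality.

For (ii), delete one point from a grid. The $i$th consecutive divided difference on the new grid is a convex combination of the $i$th and $(i+1)$st on the old grid. So the number of sign changes does not increase. Repeated deletion proves the first claim. Applied to the partial sums of $u$, with order $m+1$, it proves the second. □

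**LEMMA 2.** $P(\Omega_n)\ge1-1/n$.

PROOF OF LEMMA 2. The atoms form $n(n+1)$ convex cones, one for each interval and direction. Let $\Pi$ be the projection onto one of them, for an interval of length $l$. Then $\langle\varepsilon,a\rangle\le|a||\Pi\varepsilon|$ on the cone, and $E|\Pi\varepsilon|^2=\sigma^2\sum_{j\le l}1/j$ [see Amelunxen, Lotz, McCoy and Tropp (2014)]. By Gaussian concentration, $|\Pi\varepsilon|$ exceeds $\sigma(\sqrt{1+\log n}+\sqrt{8\log n})\le\lambda$ with probability at most $n^{-4}$. Now sum over the cones. □

For $s\in\{-1,1\}^{n-m}$ let $\mathscr C_s=\{u:s_i\Delta^mu_i\ge0\text{ for all }i\}$. Then $T_m(u)$ is the least number of runs of an $s$ with $u\in\mathscr C_s$. The residual of a projection onto $\mathscr C_s$ may oscillate very often. The main step is to show that it nevertheless acts like a short sum of atoms.

**LEMMA 3.** *Let $s$ have $k$ runs and let $T_m(\nu)=K$. Let $f$ be the projection of $\nu$ onto $\mathscr C_s$, and put $r=\nu-f$. Then for all $e\in\mathbb R^n$,*

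$$|\langle e,r\rangle|\le C\sqrt{k+K}\,\|e\|_*\,|r|.$$

PROOF OF LEMMA 3. By the Kuhn–Tucker conditions, $r=(\Delta^m)^T\varphi$ for a vector $\varphi$ with $s_i\varphi_i\le0$ and $\varphi_i\Delta^mf_i=0$. Extend $\varphi$ by zero to $\mathbb Z$ and put $\rho=\Delta^m\varphi$. Then $\rho_i=(-1)^mr_{i+m}$.

Choose $s'$ with $K$ runs and $\nu\in\mathscr C_{s'}$. We have

$$s'_i\Delta^mr_i\ge0\quad\text{if }s_i\ne s_i'\text{ or }\varphi_i\ne0, \tag{4.2}$$

$$\varphi_i\Delta^mr_i=\varphi_i\Delta^m\nu_i\le0\quad\text{if }s_i=s'_i. \tag{4.3}$$

Divide $\{1,\dots,n-m\}$ into at most $k+K$ intervals $J$ on which $s$ and $s'$ are both constant. If $s\ne s'$ on $J$, regard $J$ as one block. If $s=s'$ on $J$, divide $J$ into consecutive blocks $J_1,\dots,J_P$ containing exactly $4m$ zeros of $\varphi$ each, and possibly a last block with fewer zeros.

Write $\rho_B$ for the restriction of $\rho$ to a block $B$. By (4.2), all but at most $4m$ of its $m$th differences have the same weak sign. Hence $T_m(\rho_B)\le8m+1$, and $T_1(\rho_B)\le9m$. The corresponding part of $r$ is thus a sum of at most $9m$ atoms with disjoint supports. Treating the first $m$ coordinates of $r$ as single atoms, we get

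$$|\langle e,r\rangle|\le C\|e\|_*\Big(|r|+\sum_B|\rho_B|\Big).$$

By the Cauchy–Schwarz inequality over the intervals $J$, it suffices to show that

$$\sum_{j=1}^P|\rho_{J_j}|\le C|\rho_J|\qquad\text{if }s=s'\text{ on }J. \tag{4.4}$$

For this we use a discrete form of the Caccioppoli inequality and the hole-filling argument from elliptic regularity.

Let $B=[a,b]$ be one of the $J_j$, and let $l=b-a+1\ge4m$. For $j<m$, the divided difference of $\varphi$ at $j+1$ of its zeros in $B$ vanishes. By Lemma 1(ii), $\Delta^j\varphi$ takes a nonnegative and a nonpositive value on $[a,b-j]$. It is therefore bounded there by $\sum_{i=a}^{b-j-1}|\Delta^{j+1}\varphi_i|$. The Cauchy–Schwarz inequality and induction give

$$\Big(\sum_{i=a}^{b-j}(\Delta^j\varphi_i)^2\Big)^{1/2}\le l^{m-j}|\rho_B|,\qquad 0\le j\le m. \tag{4.5}$$

Now fix $1\le t<t'\le P$. Choose $\chi:\mathbb Z\to[0,1]$ which equals 1 between $J_t$ and $J_{t'}$ and vanishes to the left of $J_t$ and to the right of $J_{t'}$. In each of these two blocks $[a,b]$, let the transition take place on $[a+m,b-m]$. This interval has length at least $l/4$, so a rescaled smooth step gives $|\Delta^j\chi|\le Cl^{-j}$ for $j\le m$. By (4.3) and summation by parts,

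$$\sum_i\Delta^m(\chi\varphi)_i\,\rho_i=\sum_i\chi_i\varphi_i\Delta^mr_i\le0.$$

Leibniz's rule gives

$$\Delta^m(\chi\varphi)_i-\chi_i\rho_i=\sum_{j=1}^m\binom mj\Delta^j\chi_i\,\Delta^{m-j}\varphi_{i+j}.$$

The right side vanishes unless $[i,i+m]$ lies in $B=J_t$ or in $B=J_{t'}$. By (4.5), its Euclidean norm on $B$ is at most $C|\rho_B|$. Therefore

$$\sum_{t<j<t'}|\rho_{J_j}|^2\le\sum_i\chi_i\rho_i^2\le C\big(|\rho_{J_t}|^2+|\rho_{J_{t'}}|^2\big).$$

Put $E_t=\sum_{t\le j\le P+1-t}|\rho_{J_j}|^2$. The choice $t'=P+1-t$ yields $E_{t+1}\le C(E_t-E_{t+1})$. Hence $E_t\le\theta^{t-1}E_1$ with $\theta=C/(C+1)<1$. The left side of (4.4) is at most $2\sum_tE_t^{1/2}\le CE_1^{1/2}$, which proves (4.4). □

**LEMMA 4.** *On $\Omega_n$, for every $\nu$, we have $\hat k_m\le T_m(\nu)+C(\log n)|\mu-\nu|^2/\lambda^2$.*

PROOF OF LEMMA 4. Suppose that $e=\mu-\nu$ satisfies $\|e\|_*>\lambda$. Take an atom $a$ with $|a|=1$ and $\langle e,a\rangle>\lambda$. We round $a$ to the grid $\{0\}\cup\{\pm2^jn^{-1/2}:j\ge0\}$, using one uniform variable $U$ on $(0,1)$. If $a_i\in[y,y')$ for adjacent grid points $y,y'$, put $a_i'=y'$ when $a_i>y+U(y'-y)$, and $a'_i=y$ otherwise.

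This rounding is unbiased and monotone, and $|a_i'|\le2|a_i|+n^{-1/2}$. So for some value of $U$, the vector $a'$ has at most $C\log n$ jumps, $|a'|\le3$ and $\langle e,a'\rangle>\lambda$.

Add to $\nu$ the projection of $e$ onto the line through $a'$. This lowers $|\mu-\nu|^2$ by at least $\lambda^2/9$. It alters at most $C\log n$ entries of $\Delta^m\nu$, and so raises $T_m(\nu)$ by at most $C\log n$. After at most $9|\mu-\nu|^2/\lambda^2$ such steps we reach a $\nu'$ with $\|\mu-\nu'\|_*\le\lambda$. On $\Omega_n$ this $\nu'$ lies in $\mathscr A_n$. □

We can now prove (2.2). On $\Omega_n$ we have $\mu\in\mathscr A_n$, so $\hat k_m\le T_m(\mu)$. For the other inequality we may assume $m<n$. Choose $g\in\mathscr A_n$ and $s$ with $\hat k_m$ runs such that $g\in\mathscr C_s$. Then $\|\mu-g\|_*\le3\lambda$.

For arbitrary $\nu$, take $f$ and $r$ as in Lemma 3. Since $\langle r,f\rangle=0$ and $\langle r,g\rangle\le0$,

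$$|r|^2\le\langle r,\nu-\mu\rangle+\langle r,\mu-g\rangle\le|r|\Big(|\nu-\mu|+C\lambda\sqrt{\hat k_m+T_m(\nu)}\Big).$$

With Lemma 4 this gives

$$|f-\mu|\le|r|+|\nu-\mu|\le C\sqrt{\log n}\,\Big(|\nu-\mu|+\sigma\sqrt{T_m(\nu)}\Big).$$

Since $T_m(f)\le\hat k_m$, the choice of the best $\nu$ completes the proof. □

## 5. Proof of Theorem 2

We may assume that $u$ is not constant. Divide the indices into the maximal blocks on which $u$ is constant, and call a block *long* if it has at least two points. We need two properties of best piecewise monotone fits [compare Demetriou and Powell (1991)].

First, a small shift of $u$ on one block does not change $T_1(u)$. So the value of $u$ on a block is the mean of $f$ over that block.

Second, if $\Delta u_i>0$, then slightly raising $u_i$ or slightly lowering $u_{i+1}$ does not change $T_1(u)$. Hence

$$f_i\le u_i<u_{i+1}\le f_{i+1}. \tag{5.1}$$

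The reverse inequalities hold if $\Delta u_i<0$. In both cases $\Delta u_i$ lies between $0$ and $\Delta f_i$.

Let $d$ be the piecewise linear function on $[1,n-1]$ with $d(i)=\Delta f_i$. For every long block $B=[a,b]$, it has a zero $t_B\in(a-1,b)$. To see this, note that $u$ jumps at one end of $B$ at least, say $\Delta u_{a-1}>0$. Then $d(a-1)>0$. By (5.1), $f_a$ is at least the mean of $f$ over $B$, so $d(i)\le0$ for some $a\le i<b$. The other cases are symmetric.

We now choose points $t_i$ with $d(t_i)=\Delta u_i$.

- If $i$ and $i+1$ lie in the same block $B$, put $t_i=t_B$.
- If $\{i\}$ and $\{i+1\}$ are both blocks, then $u=f$ at these indices. Put $t_i=i$.
- Otherwise the jump at $i$ is adjacent to a long block $B$. Choose $t_i$ between $i$ and $t_B$ by the intermediate value theorem.

The sequence $(t_i)$ is nondecreasing. Indeed, for a long block $B=[a,b]$ we have $t_{a-1}\le t_B\le t_b$, and for a block $\{a\}$ we have $t_{a-1}\le a-1<a\le t_a$, whenever these points are defined. So $\Delta u$ is obtained by evaluating $d$ along a nondecreasing sequence, and

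$$T_2(u)=T_1(\Delta u)\le T_1(\Delta f)=T_2(f).$$

Given $\mu$ and $t$, apply this with $k=T_1(\mu,t)$ to an $f$ with $\|f-\mu\|_n\le t$ and $T_2(f)=T_2(\mu,t)$. Then $\|u-f\|_n\le2t$, so $\omega_{\{1,2\}}(\mu,t)\le3t$. Part (i) of the Corollary now gives (2.3). □

## 6. Proof of Theorem 3

Let $\mathscr M=\{M\}$ or $\mathscr M=\{1,2\}$, and take Mammen's least squares estimator over $\mathscr H_{M,k,D}$ as pilot. On this class $T_m(\mu)\le2k+1$ for $m\in\mathscr M$. So the last term of (2.3) is $O(\sqrt{\log n/n})$, and $\hat\mu_n$ has rate $n^{-M/(2M+1)}$.

In every other case $M\ge3$, and $\mathscr M$ contains some $m<M$. Then $q\le M-1$ in (3.1), and

$$\frac q{2M-1}\le\frac{M-1}{2M-1}<\frac M{2M+1}.$$

It remains to prove the lower bound. The idea is that a small dip of $\mu^{(m)}$ below zero can be removed by an undetectable local change. A faithful estimator must therefore remove it too. But it may not add sign changes of order $M$, and this prevents it from acting locally.

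**LEMMA 5.** *Let $m<M$, $D>0$, and let $q$ be as in (3.1). For all small $\delta>0$ there are functions $\mu_\delta\in\mathscr L\cap\mathscr H_{M,2,D}$ and $g_\delta$ such that the following hold for $n\ge1/\delta$, with constants independent of $\delta$.*

(i) $\|g_\delta-\mu_\delta\|_n\le C\delta^{M-1/2}$.

(ii) *If $T_m(u)\le1+S(g_\delta^{(m)})$ and $T_M(u)\le1+S(\mu_\delta^{(M)})$, then $\|u-\mu_\delta\|_n\ge c\delta^q-C/n$.*

*If $M-m=2$, then moreover $\mu_\delta\in\mathscr L_{M,\kappa}\cap\mathscr H_{M,1,D}$ for a $\kappa>0$ independent of $\delta$.*

PROOF OF LEMMA 5. Put $p=M-m$. We work on $[-3,3]$ or $[0,3]$. We specify $w=\mu_\delta^{(m)}$ and let the lower derivatives of $\mu_\delta$ vanish at $0$. In each case the derivatives of $\mu_\delta$ up to order $M-1$ are bounded uniformly in $\delta$. An affine map onto $[0,1]$ and multiplication by a small fixed constant then give the stated class memberships. These operations change only the constants.

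For $u$ as in (ii), put $U=Qu$ with $L=M+2$, and

$$v=U-\mu_\delta,\qquad\eta=\|v\|_{L_2},\qquad W=U^{(m)},\qquad V=W-w.$$

By Lemma 1(iii), $S(W)\le S(g_\delta^{(m)})$ and $S(W^{(p)})\le S(w^{(p)})$. By (4.1), it suffices to prove $\eta\ge c\delta^q$. We may assume that $\eta$ is below any given small constant.

For a smooth $\psi$ with compact support in the interior of the interval, integration by parts gives

$$\Big|\int v^{(j)}\psi\Big|\le\|\psi^{(j)}\|_{L_2}\,\eta. \tag{6.1}$$

This has the following consequence. If $v^{(M-1)}$ is continuous and monotone on an open interval, then on each fixed compact subinterval

$$|v^{(j)}|\le C\eta,\qquad0\le j\le M-1. \tag{6.2}$$

Indeed, $v^{(M-1)}$ lies there between two smooth averages of itself, one taken to the left and one to the right. Both are bounded by (6.1). The lower derivatives are then bounded in turn by (6.1) and integration.

In Cases 1 and 3 below, $w(y)=\delta^{p-1}\bar w(y/\delta)$ on $(-2,2)$, for a fixed piecewise polynomial $\bar w$ with $\bar w\ge1$ on $[2,\infty)$. In these cases $g_\delta$ is constructed as follows. Choose piecewise polynomial $C^M$ functions $\zeta,e_0,\dots,e_{m-1}$ such that

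- $0\le\zeta\le1$, $\zeta=1$ on $[-1,1]$, and $\zeta=0$ outside $[-2,2]$;
- each $e_i$ is supported in $[1,2]$, and $\int y^je_i=\mathbf 1(i=j)$ for $0\le j<m$.

For $A\ge2$ put

$$z(y)=-\zeta(y)\bar w(y)+\sum_{i<m}A^{-i-1}e_i(y/A)\int x^i\zeta(x)\bar w(x)\,dx.$$

Fix $A$ so large that the sum is bounded by 1. Then $\bar w+z$ vanishes on $[-1,1]$, and elsewhere it is zero or has the sign of $\bar w$. The moments of $z$ of order below $m$ vanish, so $z=Z^{(m)}$ for a compactly supported $Z$. Put $g_\delta(y)=\mu_\delta(y)+\delta^{M-1}Z(y/\delta)$. The perturbation is $O(\delta^{M-1})$ and is supported on an interval of length $O(\delta)$. This gives (i).

*Case 1: $p=1$.* Let $w$ take the values $1,0,-1,1,2$ on $[-3,-2)$, $[-2,0)$, $[0,\delta)$, $[\delta,2)$, $[2,3]$, respectively. Then $S(w')=1$ and $g_\delta^{(m)}\ge0$. So $W$ has no sign change and $W'$ has at most one.

By (6.1), there are points in $(-3,-2)$, $(-2,-1)$, $(1,2)$ and $(2,3)$ at which $W$ is within $C\eta$ of $1,0,1$ and $2$, respectively. Thus $W$ is nonnegative, first nonincreasing and then nondecreasing. It follows that $0\le W\le1+C\eta$ on $[-1,1]$.

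Put $H(y)=\mathbf 1(y\ge2\delta)$. Then $(2\delta-y)(W-H)\ge-C\eta$ on $[-1,1]$. On the same interval, $H-w$ equals $1$ on $[0,\delta)$, equals $-1$ on $[\delta,2\delta)$, and vanishes elsewhere. Take a smooth $\psi\ge0$ supported in $[-1,1]$ with $\psi=1$ on $[-1/2,1/2]$. By (6.1),

$$C\eta\ge\int(2\delta-y)\psi V\,dy\ge\int_{0}^{2\delta}(2\delta-y)(H-w)\,dy-C\eta=\delta^2-C\eta.$$

*Case 2: $p=2$.* On $[0,3]$ let $w$ be continuous, equal to $2(y-\delta)$ on $[0,2]$ and of slope 1 on $[2,3]$. Define $g_\delta$ by $g_\delta^{(m)}=w^+$ and $g_\delta=\mu_\delta$ on $[\delta,3]$. Then $|g_\delta-\mu_\delta|\le C\delta^{M-1}$, and (i) holds.

Neither $W$ nor $W''$ changes sign. Apply (6.1) with $j=m$ and $j=M$ to a fixed $\psi\geq0$ concentrated near 2, with $\psi(2)>0$. This shows that $W\ge0$ and that $W$ is concave. So $V$ is concave on $[0,2]$, and by (6.2),

$$2\delta\le V(0)\le V(1)-V'(1)\le C\eta.$$

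*Case 3: $p\ge3$.* On $[-3,3]$ let $w(y)=y^{p-1}-\delta^2y^{p-3}$. Then $S(g_\delta^{(m)})$ is 0 for odd $p$ and 1 for even $p$. Since $\mu_\delta^{(M)}=0$, the function $v^{(M-1)}$ is monotone, and (6.2) gives $|V|\le C\eta$ on $[-1,1]$.

At the points $-2\delta,-\delta/2,\delta/2,2\delta$ we have $|w|\ge c\delta^{p-1}$. The signs of $w$ there are $+,-,-,+$ for odd $p$ and $-,+,-,+$ for even $p$. Since $S(W)\le S(g_\delta^{(m)})$, the function $W$ cannot share all four signs. Hence $C\eta\ge c\delta^{p-1}$. □

Fix $0<\gamma<1-2\alpha$ and put $\delta=c'n^{-1/(2M-1)}$. For small $c'$, the bound in Lemma 5(i) is at most $\gamma\sigma/\sqrt n$. Since $n\delta^q\to\infty$, Lemmas 1(i) and 5(ii) give, for large $n$,

$$\omega_{\{m,M\}}(\mu_\delta,\gamma\sigma/\sqrt n)\ge cn^{-q/(2M-1)}.$$

An $\mathscr M$-faithful estimator is $\{m,M\}$-faithful. By part (ii) of the Corollary, its error at $\mu_\delta$ is at least this large with probability at least $1-2\alpha-\gamma>0$. □

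## 7. Proof of Theorem 4

Part (i) is the case $m=M-2$ of the preceding argument. For the other parts we work on $\Omega_n$ and bound the last term of (2.1).

For each $m$ choose $g_m\in\mathscr A_n$ with $T_m(g_m)=\hat k_m$. Take a block length $b$ and an offset $l\in\{0,\dots,b-1\}$, and put $N=\lfloor n/b\rfloor-1$. Let $a$ and $a^m$ be the vectors of means of $\mu$ and $g_m$ over the blocks $\{l+(i-1)b+1,\dots,l+ib\}$, $1\le i\le N$. Indicators of blocks are atoms, and $\|g_m-\mu\|_*\le3\lambda$. With Lemma 1(ii) this gives

$$T_m(a^m)\le\hat k_m,\qquad|a^m-a|_\infty\le\xi:=3\lambda/\sqrt b\le C\sqrt{N\log n/n}. \tag{7.1}$$

Suppose that $z\in\mathbb R^N$ satisfies $T_m(z)\le T_m(a^m)$ for all $m\in\mathscr M$. By Lemma 1, with $L=M+2$, the values of $Qz$ at the design points form an element of $\mathscr K$. Also $|a_i-\mu(i/N)|\le C/N$ for $\mu\in\mathscr L$. Hence

$$\min_{u\in\mathscr K}\|u-\mu\|_n\le|z-a|_\infty+C/N. \tag{7.2}$$

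PROOF OF (ii). We choose the offset so that no difference of $a$ of order below $M$ is small. Put $h=b/n$ and $F(x)=b^{-1}\sum_{j=1}^b\mu(x+j/n)$. Let $F_m$ be the $m$th difference of $F$ with step $h$. Then

$$\Delta^ma_i=F_m\big((l+(i-1)b)/n\big),\qquad F_m^{(M-1-m)}\ge\kappa h^m\quad(1\le m<M).$$

Fix $0<\theta<\kappa(2M^2)^{-M}/M!$. Call an integer $j$ *bad for $m$* if $F_m(j/n)$ is defined and $|F_m(j/n)|\le\theta h^{M-1}$. No integer is bad for $M-1$.

Let $m<M-1$ and $d=M-1-m$. Assume $b\ge M^2$ and put $J=\lfloor b/M^2\rfloor\ge b/(2M^2)$. If more than $dJ$ integers were bad for $m$, we could select $d+1$ of them at mutual distances at least $J$. The divided difference of $F_m$ at the corresponding points would give

$$\kappa h^m/d!\le(d+1)\theta h^{M-1}(n/J)^d\le(d+1)\theta(2M^2)^dh^m,$$

contrary to the choice of $\theta$. So at most $(M-2)^2J<b$ integers are bad for some $m$. Choose $l$ in a residue class modulo $b$ which contains none of them. Then $|\Delta^ma_i|>\theta h^{M-1}$ for all $i$ and all $1\le m<M$.

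Now take $b=\lceil C'n\rho_n\rceil$, with $C'$ so large that $2^M\xi\le\theta h^{M-1}$. By (7.1), the vectors $\Delta^ma^M$, $\Delta^ma$ and $\Delta^ma^m$ have the same signs for each $m<M$. So $z=a^M$ is admissible in (7.2), and the resulting bound is $O(\rho_n)$. □

For (iii) we use well-known properties of the taut string [see Mammen and van de Geer (1997) and Davies and Kovac (2001)].

**LEMMA 6.** *Let $G$ be a vector and $t>0$. Let $\tilde G$ minimize $|\Delta\tilde G|^2$ subject to $|\tilde G-G|_\infty\le t$. Then $S(\Delta^2\tilde G)\le S(\Delta^2G)$. Moreover $S(\tilde G)\le S(H)$ and $S(\Delta\tilde G)\le S(\Delta H)$ for every $H$ with $|H-G|_\infty\le t$.*

PROOF OF LEMMA 6. If $\Delta^2\tilde G_{i-1}>0$, raising $\tilde G_i$ lowers the criterion. Hence $\tilde G_i=G_i+t$, and so $\Delta^2G_{i-1}\ge\Delta^2\tilde G_{i-1}>0$. Negative second differences are treated in the same way. This proves the first claim.

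For the others, we may assume that $\tilde G$ is not constant. Consider a maximal block of constancy of $\tilde G$ which is a local maximum, possibly at an end. It contains an index with $\tilde G_i=G_i-t\le H_i$, since otherwise the block could be lowered. Likewise each block which is a local minimum contains an index with $\tilde G_i\ge H_i$. Along these indices $H$ rises and falls whenever $\tilde G$ does. Finally, every maximal run of positive entries of $\tilde G$ contains a local maximum, and every maximal run of negative entries contains a local minimum. So $H$ changes sign at least as often as $\tilde G$. □

PROOF OF (iii). Take $l=0$ and $b=\lceil n\rho_n\rceil$. Apply Lemma 6 to $G=\Delta^{M-2}a^M$ with $t=2^{M-1}\xi$. By (7.1), both $\Delta^{M-2}a^{M-2}$ and $\Delta^{M-2}a^{M-1}$ can serve as $H$.

Let $z$ agree with $a^M$ in its first $M-2$ entries and satisfy $\Delta^{M-2}z=\tilde G$. Then $T_m(z)\le T_m(a^m)$ for $m=M-2,M-1,M$. Summing $M-2$ times gives

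$$|z-a|_\infty\le\xi+N^{M-2}t\le CN^{M-3/2}\sqrt{\log n/n}=O(\rho_n).$$

Now apply (7.2). □

For (iv) and for Theorem 5 we use the error bound of Hoffman (1952), in the following form [Cook, Gerards, Schrijver and Tardos (1986)].

**THEOREM.** *Let $A$ be an integer matrix with $N$ columns whose minors are at most $\beta$ in absolute value. If all entries of $Ax$ are at least $-t$, where $t\geq0$, then there is an $x'$ with*

$$Ax'\ge0,\qquad|x'-x|_\infty\le N\beta t. \tag{7.3}$$

PROOF OF (iv). Take $l=0$. For $m\le M$ choose a pattern $s^m$ with $T_m(a^m)$ runs such that $s^m_i\Delta^ma_i^m\ge0$. The number of runs is at most $\hat k_m\le T_m(\mu)\le2k+M$. Consider the system

$$s_i^m\Delta^mz_i\ge0\qquad\text{for all }i\text{ and }1\le m\le M. \tag{7.4}$$

Its solutions are admissible in (7.2). By (7.1), $a$ violates each inequality by at most $2^M\xi$.

For $m<M$, consider an interval on which $s^m$ and $s^{m+1}$ are constant. There the inequalities of order $m+1$ make $\Delta^mz$ monotone, so those of order $m$ are needed only at the two ends. By downward induction, (7.4) is equivalent to the subsystem formed by the inequalities of order $M$ and at most $R=R(M,k)$ others.

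Use $(z_1,\Delta z_1,\dots,\Delta^{M-1}z_1,\Delta^Mz)$ as coordinates. The rows of order $M$ are then signed unit vectors. The other rows, and the entries of $z$ itself, have integer coefficients bounded by $N^M$. So all minors of the subsystem are at most $R!N^{MR}$. By (7.3), there is a solution with $|z-a|_\infty\le CN^{C}\xi$, where $C$ depends only on $M$ and $k$. Take $N$ of order $n^\gamma$ with $\gamma$ small enough, and apply (7.2). □

## 8. Proof of Theorem 5

*Upper bound.* Use the notation of Section 7, with $l=0$ and $N=\lfloor\frac12\sqrt{\log_2n}\rfloor$. Consider (7.4) for all $1\le m<N$, in the original coordinates. The absolute row sums are at most $2^N$, so all minors are at most $2^{N^2}\le n^{1/4}$. By (7.1) and (7.3), there is a $z$ with $T_m(z)\le\hat k_m$ for all $m$ and

$$|z-a|_\infty\le N2^{N^2+N}\xi=O(n^{-1/5}).$$

Let $u$ be the polynomial of degree $N-1$ with Bernstein coefficients $z$. For $m<N$, the Bernstein coefficients of $u^{(m)}$ are a positive multiple of $\Delta^mz$, and the higher derivatives vanish. Descartes' rule of signs and Lemma 1(i) show that $u\in\mathscr K$. The variance of the binomial distribution gives $|u-\mu|_\infty\le|z-a|_\infty+CN^{-1/2}$ for $\mu\in\mathscr L$. The claim follows from (2.1).

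*Lower bound.* Put $d=\lceil\log_2n\rceil$, and define $\mu\in\mathscr L$ by $\mu(0)=0$ and

$$\mu'(x)=w(x)=x^d-x^{d-2}/16.$$

We first show that no sign change of any derivative of $\mu$ is detectable. For $j\ge d-1$ we have $w^{(j)}\ge0$. For $0\le j\le d-2$, the function $w^{(j)}$ is negative only in $[0,1/4]$, and there $|w^{(j)}|\le4^{j-d}d!/(d-j)!$. Define $g$ by $g^{(j+1)}=(w^{(j)})^+$ and $g=\mu$ on $[1/4,1]$. Taylor's formula at $1/4$ gives

$$|g-\mu|_\infty\le\binom dj4^{-d}\le2^{-d}\le1/n.$$

Hence $T_m(\mu,1/n)=1$ for all $m$.

Apply part (ii) of the Corollary to the orders $1,\dots,d+2$, with $\gamma=1/(\sigma\sqrt n)$. Since $(d+2)(\alpha_n+\gamma/2)\to0$, it remains to prove the following lemma. It is a quantitative instance of the rigidity, going back to S. Bernstein, of functions whose derivatives all keep their signs.

**LEMMA 7.** *For large $n$, every $u$ with $T_m(u)=1$ for $1\le m\le d+2$ satisfies $\|u-\mu\|_n\ge cd^{-7/2}$.*

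PROOF OF LEMMA 7. Put $U=Qu$ with $L=d+4$, and let $W=U'$ and $v=U-\mu$. None of $W,W',\dots,W^{(d+1)}$ changes sign on $[0,1]$. For $1\le y\le1+1/d$ put

$$\Phi(y)=y^dW(1/y),\qquad\Phi_0(y)=y^dw(1/y)=1-y^2/16.$$

One of three cases occurs.

(a) $W\le0$. Then $\Phi-\Phi_0\le-3/4$.

(b) For some $0\le p\le d$, the functions $W,\dots,W^{(p)}$ are nonnegative and $W^{(p+1)}\le0$. Then $W(x)/x^p$ is nonnegative and nonincreasing. This is immediate for $p=0$, and for $p\ge1$ it follows from

$$\frac{W(x)}{x^p}=\sum_{i<p}\frac{W^{(i)}(0)}{i!}x^{i-p}+\int_0^1\frac{(1-t)^{p-1}}{(p-1)!}W^{(p)}(xt)\,dt.$$

So $W(x)/x^d$ is nonincreasing and $\Phi$ is nondecreasing. Hence $(\Phi-\Phi_0)'\ge1/8$.

(c) All of $W,\dots,W^{(d+1)}$ are nonnegative. Then

$$\Phi(y)=\sum_{i\le d}\frac{W^{(i)}(0)}{i!}y^{d-i}+\frac1{d!}\int_0^1\big((1-ty)^+\big)^dW^{(d+1)}(t)\,dt$$

is convex. Hence $(\Phi-\Phi_0)''\ge1/8$.

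In each case, for some $j\le2$, the function $(\Phi-\Phi_0)^{(j)}$ has constant sign and absolute value at least $1/8$. Let $\psi$ be a fixed smooth probability density with compact support in $(0,1)$, and put $\psi_d(y)=d\,\psi(d(y-1))$. Note that $\Phi-\Phi_0=-y^{d+2}\,[v(1/y)]'$. Integrating by parts $j+1$ times gives

$$\frac18\le\Big|\int(\Phi-\Phi_0)^{(j)}\psi_d\,dy\Big|=\Big|\int v(1/y)\,\big(y^{d+2}\psi_d^{(j)}(y)\big)'\,dy\Big|.$$

The last factor is bounded by $Cd^4$ and is supported on an interval of length $1/d$. By the Cauchy–Schwarz inequality, $1/8\le Cd^{7/2}\|v\|_{L_2}$. The lemma now follows from (4.1), because $L/n=o(d^{-7/2})$. □
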